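# When Is Static Linear Feedback Minimax Optimal for Positive Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time positive networks with the control constraint $|u|\le Ex$, whose uncertain gains vary independently, and arbitrarily in time, in a compact convex set of nonnegative matrices. We determine all such sets for which, in every network, static linear feedback attains the smallest worst-case growth rate among all policies. They are the sets that are closed, up to elementwise domination, under $\ell_p$ addition of input–output pairs for some $p\in[1,\infty]$. For these sets an optimal gain is obtained by scaling the rows of $E$. For every other set there is a network that nonlinear state feedback stabilizes robustly, while no admissible static linear feedback does. The disturbance model of Gurpegui, Tegling and Rantzer belongs to the case $p=1$. As a consequence, for stabilizable positive plants whose output sees every state, a sparse static linear feedback minimizes the $H_\infty$ norm, or any other given $\ell_p$ gain, among all nonlinear dynamic policies obeying the constraint. A DC network example is solved in closed form.

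## I. INTRODUCTION

### A. Motivation

Large systems call for controllers that are static, linear and sparse. These properties are usually imposed before the optimization starts, and their price is then unknown. Gurpegui, Tegling and Rantzer [1], building on [2], found a minimax problem where the price is zero. With positive dynamics, a linear cost and the constraints $|u|\le Ex$, $|w|\le Gx$, the best of all policies is a linear feedback with the sparsity of $E$. Their proof, like those of the extensions [3]–[5], uses a value function that is linear or affine. It does not cover an energy gain, or an uncertainty bounded in spectral norm.

A second line of work does treat such specifications. For positive systems there are formulas for stability radii [6], and convex design methods for $H_\infty$ control [7], [8], $L_1$ and $L_\infty$ control [9], and structured uncertainty [10]. These methods search over static linear gains. Linear dynamic controllers have been compared with static ones when the whole closed loop must be internally positive [11]. Sparse $H_\infty$ optimal controllers are also known for special plants, such as those with a symmetric, stable state matrix [12]. These results do not say whether a nonlinear policy can do better on a general positive plant.

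A third line of work concerns products of nonnegative matrices whose rows, or whose columns, are chosen independently. Constant choices are then optimal for one player [13] and for two players [14]. The same holds for the more general hourglass sets [15].

This paper asks for which uncertainty models the conclusion of [1] is true. The answer is a family indexed by $p\in[1,\infty]$. Independent columns and independent rows lie at its two endpoints, and $H_\infty$ control lies at $p=2$. Outside this family, nonlinear feedback is strictly better in some network.

Two ideas in the proofs come from elsewhere. Lemma 3 extends to sets of matrices the principle that a positive critical point determines the $\ell_p$ norm of a nonnegative matrix [16]. Lemma 4 combines rounding to a geometric grid with Pólya's theorem, a device from the study of catalytic majorization [17].

### B. Problem Setup

Let $\mathcal D$ be a nonempty compact convex set of nonnegative matrices of a common size. A *network over* $\mathcal D$ is a system
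$$
x(t+1)=Ax(t)+Bu(t)+Fw(t),\qquad z=Cx+Du,\qquad |u|\le Ex, \tag{1}
$$
$$
w(t)=\Delta(t)z(t),\qquad \Delta(t)\in\mathcal D^N:=\{\operatorname{diag}(\Delta_1,\dots,\Delta_N):\Delta_b\in\mathcal D\}, \tag{2}
$$
of arbitrary dimensions and with arbitrary $N$, such that
$$
E\ge0,\qquad F\ge0,\qquad A\ge|B|E,\qquad C\ge|D|E. \tag{3}
$$
By (3), the signals $x,z,w$ are nonnegative when $x(0)\ge0$. Networks with several kinds of uncertain component are covered by taking $\mathcal D$ itself block diagonal.

An input is *admissible* if it satisfies $|u|\le Ex$. A *policy* $\mu$ is any rule that selects an admissible input from the present and past states. The static linear feedback $u=-Kx$ is a policy exactly when $|K|\le E$. We consider the problem
$$
\inf_\mu\ \sup_{x(0)\ge0,\ \Delta(\cdot)}\ \limsup_{t\to\infty}\|x(t)\|_1^{1/t}. \tag{4}
$$
A policy is *robustly stabilizing* if $x(t)\to0$ for all $x(0)\ge0$ and all sequences $\Delta(\cdot)$.

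### C. Notation

Inequalities and absolute values are elementwise, as are powers and quotients of vectors. Thus $x>0$ means that every entry is positive. We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, $a_+=\max(a,0)$, and $\rho(\cdot)$ for the spectral radius. The symbol $\|\cdot\|_p$ denotes the $\ell_p$ norm of a vector or sequence, and the induced norm of a matrix. The exponent $q$ satisfies $1/p+1/q=1$. For nonnegative vectors,
$$
a\oplus_p b=(a^p+b^p)^{1/p},\qquad a\oplus_\infty b=\max(a,b).
$$

## II. MAIN RESULTS

We call $\mathcal D$ **$p$-convex** if for all $\Delta_1,\Delta_2\in\mathcal D$ and all vectors $\zeta_1,\zeta_2\ge0$ there is $\Delta\in\mathcal D$ with
$$
\Delta_1\zeta_1\oplus_p\Delta_2\zeta_2\ \le\ \Delta(\zeta_1\oplus_p\zeta_2). \tag{5}
$$
For finite $p$, this says that the pairs $(z^p,w^p)$ with $z\ge0$ and $0\le w\le\Delta z$ for some $\Delta\in\mathcal D$ form a convex cone.

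**Theorem 1.** *Let $\mathcal D$ be a nonempty compact convex set of nonnegative matrices. The following are equivalent.*

*(i) The set $\mathcal D$ is $p$-convex for some $p\in[1,\infty]$.*

*(ii) In every network over $\mathcal D$, a static linear policy attains the infimum in (4).*

*(iii) Every network over $\mathcal D$ that has a robustly stabilizing policy has a static linear one.*

*Suppose that (i) holds. Then for each network there are $\rho_*\ge0$, $\Delta_*\in\mathcal D^N$, a nonzero $\lambda\ge0$ and $\theta\in[-1,1]^m$, where $m=\dim u$, such that, with $A_*=A+F\Delta_*C$ and $B_*=B+F\Delta_*D$,*
$$
\rho_*\lambda=A_*^\top\lambda-E^\top|B_*^\top\lambda|,\qquad \theta_i(B_*^\top\lambda)_i=|(B_*^\top\lambda)_i|. \tag{6}
$$
*The value of (4) is $\rho_*$, and an optimal policy is*
$$
u=-\Theta_*Ex,\qquad \Theta_*=\operatorname{diag}(\theta). \tag{7}
$$
*More precisely:*

*(a) For each $r>\rho_*$ there is a diagonal matrix $W$ with positive diagonal such that (7) gives $\|Wx(t+1)\|_p\le r\|Wx(t)\|_p$ for every $\Delta(t)$.*

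*(b) If $\Delta(t)=\Delta_*$, every admissible input gives $\lambda^\top x(t+1)\ge\rho_*\lambda^\top x(t)$.*

*Suppose that (i) fails. Then there is a network over $\mathcal D$ in which a memoryless nonlinear policy gives exponential stability, uniformly in $\Delta(\cdot)$, while every static linear policy is exponentially unstable for some constant $\Delta$.*

*Remark 1.* The following sets are $p$-convex.

- A set whose columns vary independently in convex sets is $1$-convex. In (5), average the $j$th columns of $\Delta_1,\Delta_2$ with weights proportional to the $j$th entries of $\zeta_1,\zeta_2$.
- A set whose rows vary independently is $\infty$-convex. For each row, take the better of the two candidates at $\max(\zeta_1,\zeta_2)$.
- The ball $\{\Delta\ge0:\|\Delta\|_p\le c\}$ is $p$-convex. The left side $\omega$ of (5) and $z=\zeta_1\oplus_p\zeta_2$ satisfy $\|\omega\|_p\le c\|z\|_p$. For $z\ne0$, take $\Delta=\omega y^\top$ with $y\ge0$, $y^\top z=1$ and $\|y\|_q=1/\|z\|_p$.

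A block diagonal product of sets is $p$-convex exactly when each factor is. The case $p=2$ therefore covers structured uncertainty with any number of nonnegative blocks bounded in spectral norm.

*Remark 2.* In [1] the matrix $F$ has arbitrary signs and $|w|\le Gx$. Let $F_j$ be the columns of $F$ and $G_j$ the rows of $G$. Writing $w_j=(2\vartheta_j-1)G_jx$ with $\vartheta_j\in[0,1]$ gives
$$
Ax+Fw=(A-|F|G)x+\sum_j\big[\,|F_j|+F_j\quad |F_j|-F_j\,\big]\begin{bmatrix}\vartheta_j\\1-\vartheta_j\end{bmatrix}G_jx .
$$
This is a network over the $1$-convex set $\{(\vartheta,1-\vartheta)^\top:\vartheta\in[0,1]\}$. Condition (3) becomes the hypothesis $A\ge|B|E+|F|G$ of [1].

*Remark 3.* Condition (i) fails for some simple sets. The budget set $\{\operatorname{diag}(\delta_1,\delta_2):\delta\ge0,\ \delta_1+\delta_2\le1\}$ violates (5) for every $p$, with $\zeta_1=e_1$ and $\zeta_2=e_2$. The set in Remark 2 is $p$-convex only for $p=1$, whereas the nonnegative $1\times2$ Euclidean ball requires $p\ge2$. Thus the disturbances of [1] and spectral norm blocks each admit optimal linear feedback, but their combination in general does not.

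*Proof of Theorem 1.* Statements (a) and (b) imply (ii). They also imply (iii), since by (b) a robustly stabilizing policy can exist only if $\rho_*<1$. The last assertion of the theorem contradicts both (ii) and (iii). It therefore suffices to prove the assertions made when (i) holds and when it fails.

**Sufficiency.** Let $\mathcal D$ be $p$-convex. For diagonal $\Theta$ with entries in $[-1,1]$ and for $\Delta\in\mathcal D^N$, put
$$
M(\Theta,\Delta)=A-B\Theta E+F\Delta(C-D\Theta E).
$$
Minkowski's inequality gives
$$
L\zeta_1\oplus_pL\zeta_2\le L(\zeta_1\oplus_p\zeta_2)\qquad\text{for every matrix }L\ge0. \tag{8}
$$
By (8), $p$-convexity is preserved by left and right multiplication with fixed nonnegative matrices. For nonnegative $A_0,F_0,C_0$, write $A_0+F_0\Delta C_0$ as $[A_0\ \ F_0]\operatorname{diag}(I,\Delta)[I\ \ C_0^\top]^\top$. It follows that for each $\Theta$ and each $\delta>0$ the set
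$$
\mathcal M_{\Theta,\delta}=\{M(\Theta,\Delta)+\delta\mathbf 1\mathbf 1^\top:\Delta\in\mathcal D^N\}
$$
is $p$-convex. It is also compact and convex, and its members have positive entries.

Fix $\delta>0$. Let $\lambda,x>0$ be the left and right Perron vectors of $M(\Theta,\Delta)+\delta\mathbf 1\mathbf 1^\top$, normalized by $\mathbf 1^\top\lambda=\lambda^\top x=1$. They depend continuously on $(\Theta,\Delta)$. Associate with $(\Theta,\Delta)$ all pairs $(\Theta',\Delta')$ such that

- each $\theta_i'$ maximizes $\theta_i'\,((B+F\Delta D)^\top\lambda)_i$ over $[-1,1]$;
- $\Delta'$ maximizes $\lambda^\top M(\Theta,\Delta')x$ over $\mathcal D^N$.

This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\Theta_\delta,\Delta_\delta)$. Denote the corresponding Perron data by $\rho_\delta,\lambda_\delta,x_\delta$.

Apply Lemma 3(a) in the Appendix to $\mathcal M_{\Theta_\delta,\delta}$, at the operating point with vectors $\lambda_\delta/\rho_\delta$ and $x_\delta$. Both weight vectors in the lemma have entries $\lambda_{\delta,i}x_{\delta,i}$. Hence there is a diagonal $W_\delta$ with positive diagonal such that
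$$
\|W_\delta M(\Theta_\delta,\Delta)\zeta\|_p\le\rho_\delta\|W_\delta\zeta\|_p\qquad\text{for all }\zeta\ge0,\ \Delta\in\mathcal D^N. \tag{9}
$$

Let $\delta\to0$ along a sequence for which $(\Theta_\delta,\Delta_\delta,\rho_\delta,\lambda_\delta)$ converges, and call the limit $(\Theta_*,\Delta_*,\rho_*,\lambda)$. The left eigenvector equation and the maximality of $\Theta_\delta$ give (6) in the limit. For $|u|\le Ex$ we obtain
$$
\lambda^\top(A_*x+B_*u)\ge(A_*^\top\lambda-E^\top|B_*^\top\lambda|)^\top x=\rho_*\lambda^\top x,
$$
which is (b).

By (9) and continuity of the spectral radius, $\rho(M(\Theta_*,\Delta))\le\rho_*$ for every $\Delta$. Repeat the fixed point argument in $\Delta$ alone, with $\Theta$ held at $\Theta_*$. This gives (9) for $\Theta_*$, with a rate of the form $\rho(M(\Theta_*,\Delta'_\delta)+\delta\mathbf 1\mathbf 1^\top)$. By uniform continuity, this rate is below any given $r>\rho_*$ when $\delta$ is small. This proves (a).

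**Necessity.** Suppose that $\mathcal D$ is $p$-convex for no $p$. Then the same is true of $\mathcal D+\delta\mathbf 1\mathbf 1^\top$ for some $\delta>0$. Otherwise we could choose $\delta\to0$ with exponents converging in $[1,\infty]$, and pass to the limit in (5) by compactness. The network constructed below has $D=0$, so the fixed term $\delta\mathbf 1\mathbf 1^\top$ can be absorbed into $A$. We may thus assume that all matrices in $\mathcal D$ have positive entries.

Take the set $\mathcal G$ of $d\times d$ matrices, the vectors $\pi,\hat x$ and the matrices $M^\circ,\hat M$ from Lemma 4 in the Appendix.

*Step 1: the choices of the two players.* Since $\hat M\hat x>\hat x$, we can fix $\varepsilon\in(0,1/(2d))$ and $\tau_0\in(0,1)$ such that
$$
(1-2d\varepsilon)(1-\tau_0)\hat M\hat x>\hat x. \tag{10}
$$
For a parameter $\tau\in[\tau_0,1]$, the disturbance chooses a matrix in
$$
\mathcal G_\tau=\{(1-\tau)M+\tau\pi\mathbf 1^\top:M\in\mathcal G\}.
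$$
These matrices have positive entries. For a number $\kappa>1$ fixed below, the controller chooses a matrix
$$
Q=I+\varepsilon\sum_{i\ne j}\big[\alpha_{ij}(e_i-e_j)+\alpha'_{ij}(\kappa e_i-e_j)\big]e_j^\top,\qquad \alpha_{ij},\alpha'_{ij}\in[0,1]. \tag{11}
$$
It thus has a conservative transfer and an amplifying transfer from each node $j$ to each other node $i$. We have $Q\ge(1-2d\varepsilon)I$ and $\mathbf 1^\top Q\ge\mathbf 1^\top$.

The elementwise minimum of $Q^\top y$ is attained by a single $Q$. It equals $\sigma(y)$, where
$$
\sigma_j(y)=y_j-\varepsilon\sum_{i\ne j}\big[(y_j-y_i)_++(y_j-\kappa y_i)_+\big].
$$
If $Q^\top y=\sigma(y)$, $i\neq j$ and $y_j>\kappa y_i$, then necessarily $\alpha'_{ij}=1$.

We choose $\kappa$ so close to $1$ that, for all $\tau$, all $M\in\mathcal G_\tau$ and all $y\ge0$,
$$
\max_jy_j\le\kappa\min_jy_j\quad\Longrightarrow\quad\sigma(y)^\top M\pi\le y^\top\pi. \tag{12}
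$$
To see that this is possible, scale a nonzero such $y$ so that $y=\mathbf 1+\eta$ with $\min_j\eta_j=0$. Then $\|\eta\|_\infty\le\kappa-1$ and $\sigma(y)\le\mathbf 1+(1-\varepsilon)\eta$. By Lemma 4(b), the support function of $\mathcal G\pi$ is differentiable at $\mathbf 1$, with gradient $\pi$. Hence
$$
\sigma(y)^\top M\pi\le y^\top\pi-\varepsilon\,\eta^\top\pi+o(\|\eta\|_\infty),
$$
uniformly in $M$, $\tau$ and $\kappa$. Since $\eta^\top\pi\ge\|\eta\|_\infty\min_j\pi_j$, (12) follows for $\kappa$ near $1$.

*Step 2: a game with $T$ stages.* For $x\ge0$ define
$$
V_T(x)=\mathbf 1^\top x,\qquad V_{k-1}(x)=\max_{M\in\mathcal G_\tau}\min_QV_k(QMx).
$$
The value $v=V_0(\pi)$ is continuous in $\tau$ and equals $1$ at $\tau=1$. At $\tau=\tau_0$, repeated use of $\hat M$ gives
$$
v\ge\mathbf 1^\top\big[(1-2d\varepsilon)(1-\tau_0)\hat M\big]^T\pi,
$$
where the exponent $T$ is the number of stages. By (10) this exceeds $1$ for large $T$. Fix such a $T$, and then fix $\tau$ so that
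$$
1<v<1+c,\qquad c:=(\kappa-1)\,\varepsilon\,\tau_0\min_j\pi_j. \tag{13}
$$

The bilinear minimax theorem and induction give $V_k(x)=\max_{y\in Y_k}y^\top x$, with the compact convex sets of nonnegative vectors
$$
Y_T=\{\mathbf 1\},\qquad Y_{k-1}=\operatorname{conv}\{M^\top\sigma(y):M\in\mathcal G_\tau,\ y\in Y_k\}.
$$

*Step 3: fixed gains are strictly worse.* Fix matrices $Q_1,\dots,Q_T$ of the form (11), and define
$$
S_T=V_T,\qquad S_{k-1}(x)=\max_{M\in\mathcal G_\tau}S_k(Q_kMx).
$$
Then $S_k\ge V_k$. We claim that $S_0(\pi)>v$. Suppose instead that $S_0(\pi)=v$.

Start from $\pi$ and let the disturbance use $(1-\tau)M^\circ+\tau\pi\mathbf 1^\top$ at every stage. This matrix has unit column sums. The total $\mathbf 1^\top x$ therefore never decreases, and the vector entering each $Q_k$ is at least $\tau_0\pi$. A coefficient $\alpha'_{ij}=1$ in any $Q_k$ would add at least $c$ to the total, contradicting (13). So all $\alpha'_{ij}$ are smaller than $1$.

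We now prove the following statement by backward induction on $k$:

> If $x>0$, $y\in Y_k$ and $y^\top x=V_k(x)=S_k(x)$, then $y^\top\pi\le1$.

It is true for $k=T$. At stage $k-1$, a maximizing $y$ is a convex combination of maximizers of the form $M^\top\sigma(y')$ with $y'\in Y_k$. It suffices to treat one of these. Put $x'=Q_kMx>0$. Then
$$
V_{k-1}(x)=\sigma(y')^\top Mx\le y'^\top x'\le V_k(x')\le S_k(x')\le S_{k-1}(x)=V_{k-1}(x),
$$
so equality holds throughout. The induction hypothesis gives $y'^\top\pi\le1$. Since $Mx>0$, equality in the first inequality gives $Q_k^\top y'=\sigma(y')$. As no $\alpha'_{ij}$ equals $1$, we have $\max_jy'_j\le\kappa\min_jy'_j$. Now (12) gives $\sigma(y')^\top M\pi\le y'^\top\pi\le1$, which completes the induction.

Taking $k=0$ and $x=\pi$ yields $v\le1$, contradicting (13). This proves the claim. By compactness there is a number $g$ such that $v<g<S_0(\pi)$ for all choices of $Q_1,\dots,Q_T$.

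*Step 4: closing the loop.* Take state blocks $\xi_0,\dots,\xi_T$ and $\tilde\xi_1,\dots,\tilde\xi_T$ in $\mathbb R^d$, with dynamics
$$
\tilde\xi_k(t+1)=M_k(t)\xi_{k-1}(t),\qquad \xi_k(t+1)=Q_k(t)\tilde\xi_k(t),\qquad \xi_0(t+1)=g^{-1}\pi\mathbf 1^\top\xi_T(t).
$$
Each $M_k(t)\in\mathcal G_\tau$ uses its own copies of $\mathcal D$. Write each transfer $\varepsilon\alpha\tilde\xi_{k,j}$ in (11) as $\frac\varepsilon2\tilde\xi_{k,j}+u$, with a scalar input satisfying $|u|\le\frac\varepsilon2\tilde\xi_{k,j}$. The corresponding block of $A-|B|E$ is $(1-2(d-1)\varepsilon)I\ge0$. We have thus obtained a network over $\mathcal D$.

Consider the memoryless policy that chooses $Q_k$ to minimize $V_k(Q\tilde\xi_k)$. It gives $V_k(\xi_k(t+2))\le V_{k-1}(\xi_{k-1}(t))$ for every disturbance. For $t\ge1$ the block $\xi_0(t)$ is a multiple of $\pi$, and hence
$$
\xi_0(t+2T+1)\le(v/g)\,\xi_0(t).
$$
After one round, the other blocks are bounded by constant multiples of recent values of $\|\xi_0\|_1$. This proves uniform exponential stability.

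Each row of $E$ has one nonzero entry, so a static linear policy amounts to fixed matrices $Q_1,\dots,Q_T$. Choose constant matrices $M_k$ attaining $S_0(\pi)$. Starting from $\xi_0(0)=\pi$, this block is multiplied by $S_0(\pi)/g>1$ in every round. ∎

We next apply Theorem 1 to disturbance attenuation. Consider (1) with $x(0)=0$ and an exogenous input $w\ge0$, and define
$$
\gamma_p=\sup_w\ \inf_u\ \frac{\|z\|_p}{\|w\|_p}. \tag{14}
$$
Here $w$ ranges over nonzero nonnegative sequences of finite support, and $u$ over admissible input sequences. The input is chosen with knowledge of the entire disturbance. Hence no controller, causal or not, has an $\ell_p$ gain below $\gamma_p$.

**Theorem 2.** *Let $p\in[1,\infty]$ and assume (3). Suppose that $A-B\Theta_0E$ is Schur stable for some diagonal $\Theta_0$ with $|\Theta_0|\le I$, and that*
$$
\mathbf 1^\top(C-|D|E)>0. \tag{15}
$$
*Then some stabilizing feedback $u=-\Theta Ex$, with $\Theta$ diagonal and $|\Theta|\le I$, has $\ell_p$ gain equal to $\gamma_p$. Moreover,*
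$$
\gamma_p=\sup_{y\ge0,\ y\ne0}\frac{\|F^\top P(y)\|_q}{\|y\|_q}, \tag{16}
$$
*where $P(y)$ is the limit of the value iteration*
$$
P_0=0,\qquad P_{k+1}=C^\top y+A^\top P_k-E^\top|D^\top y+B^\top P_k| .
$$

*Remark 4.* The output may also contain entries $R_iu_i$ with $R_i\ge0$, as in the usual $H_\infty$ criterion. Write $u_i=(u_i'-u_i'')/2$ with $|u_i'|,|u_i''|\le E_ix$, where $E_i$ is row $i$ of $E$. Use the output $R_i(E_ix+(u_i'+u_i'')/2)$. It is at least $R_i|u_i|$, with equality for a suitable splitting, and the hypotheses are preserved. The resulting optimal law is again of the form $u=-\Theta Ex$.

*Remark 5.* For $p=2$, optimizing over $|K|\le E$ is a convex problem by the diagonal bounded real lemma [7], [8]. Theorem 2 shows that this restriction of the controller loses nothing. For $p=\infty$, the theorem addresses the constant signal bounds raised in the conclusions of [1]. Suppose that a plant, stabilizable as above, can be kept within positive bounds $x\le\bar x$, $|u|\le\bar u$ from $x(0)=0$, for all $0\le w\le\bar w$. After scaling the signals, $\gamma_\infty\le1$, so a sparse linear feedback meets the same bounds.

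*Proof of Theorem 2.* Write $A_\Theta=A-B\Theta E$ and $C_\Theta=C-D\Theta E$. For stabilizing $\Theta$ let $G_\Theta=C_\Theta(I-A_\Theta)^{-1}F$, and put $\gamma=\inf_\Theta\|G_\Theta\|_p$. The impulse response is nonnegative, so the scalar signals satisfy $\|z_i\|_p\le\sum_j(G_\Theta)_{ij}\|w_j\|_p$. The closed-loop gain is thus at most $\|G_\Theta\|_p$, and $\gamma_p\le\gamma$.

By [1, Theorem 1] with $G=0$, or by [2], the number $P(y)^\top x(0)$ is the minimum of $\sum_ty^\top z(t)$ when $w=0$. That result requires $A\ge|B|E$, $C^\top y\ge E^\top|D^\top y|$ and a finite value, all of which hold here. Comparison with linear feedback gives $0\le F^\top P(y)\le G_\Theta^\top y$. So the supremum in (16) is also at most $\gamma$.

For the reverse inequalities we may assume $\gamma>0$. Apply Theorem 1 with $N=1$ and $\mathcal D=\{\Delta\ge0:\|\Delta\|_p\le1/\gamma\}$. If $\rho_*<1$, then $\Theta_*$ is stabilizing, and some nonzero $\bar w\ge0$ satisfies $\|G_{\Theta_*}\bar w\|_p\ge\gamma\|\bar w\|_p$. As in Remark 1, some $\Delta\in\mathcal D$ maps $G_{\Theta_*}\bar w$ to $\bar w$. Then $M(\Theta_*,\Delta)$ has the eigenvalue $1$, contradicting (a). Thus $\rho_*\ge1$.

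Put $f=F^\top\lambda$ and $y=\Delta_*^\top f$. Then $\gamma\|y\|_q\le\|f\|_q$, and (b) gives
$$
\lambda^\top(Ax+Bu)+y^\top z\ge\lambda^\top x\qquad\text{for }x\ge0,\ |u|\le Ex. \tag{17}
$$
Stability of $A_{\Theta_0}$ forces $y\ne0$.

Choose $\bar w\ge0$ with $\|\bar w\|_p=1$ and $f^\top\bar w=\|f\|_q$. Let $w(t)=\bar w$ for $t<T$ and $w(t)=0$ afterwards. Take any admissible input with $\|z\|_p<\infty$. By (15), $\lambda^\top x(T)\le c_0\|z\|_p$ for a constant $c_0$ independent of $T$ and $u$. Summing (17) and using Hölder's inequality gives
$$
T\|f\|_q\le\sum_{t<T}y^\top z(t)+\lambda^\top x(T)\le\big(T^{1/q}\|y\|_q+c_0\big)\|z\|_p .
$$
If $p>1$, use $\|w\|_p=T^{1/p}$ and let $T\to\infty$ to obtain $\gamma_p\ge\gamma$. If $p=1$, then $x(t)\to0$ by (15). Summing over all $t$ then gives $T\|f\|_\infty\le\|y\|_\infty\|z\|_1$, with the same conclusion.

For $\epsilon>0$, an optimal trajectory for the weight $y+\epsilon\mathbf 1$ tends to zero, again by (15). Summing (17) along it gives $\lambda\le P(y+\epsilon\mathbf 1)$. Letting $\epsilon\to0$ proves (16).

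It remains to show that the infimum $\gamma$ is attained. Let $\bar\Theta$ be a limit point of a minimizing sequence. Passing to the limit in partial sums shows that $\sum_tC_{\bar\Theta}A_{\bar\Theta}^tF$ converges and has norm at most $\gamma$. By (15), the vector $\bar x=\sum_tA_{\bar\Theta}^tF\mathbf 1$ is finite. Let $\mathcal R$ be its support and $\mathcal U$ the remaining indices. The block $(A_{\bar\Theta})_{\mathcal{UR}}$ vanishes. The block $(A_{\bar\Theta})_{\mathcal{RR}}$ is Schur stable, because $A_{\bar\Theta}^t\bar x\to0$.

Call input $i$ active if $E_{ij}>0$ for some $j\in\mathcal R$. For active $i$, the vanishing block and $A\ge|B|E$ force $B_{ai}\bar\theta_i=|B_{ai}|$ for all $a\in\mathcal U$. Let $\Theta$ agree with $\bar\Theta$ on active inputs and with $\Theta_0$ on the others. The columns of $A_{\bar\Theta}$ and $C_{\bar\Theta}$ indexed by $\mathcal R$ are unchanged, and $0\le(A_\Theta)_{\mathcal{UU}}\le(A_{\Theta_0})_{\mathcal{UU}}$. Hence $\Theta$ is stabilizing and $\|G_\Theta\|_p\le\gamma$. ∎

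## III. EXAMPLE: $H_\infty$ VOLTAGE CONTROL IN A DC POWER NETWORK

Consider the three-terminal network of [1] with unit capacitances and line resistances. With step size $0<h\le1/3$, the voltages obey
$$
x(t+1)=(I-h\mathcal L)x(t)+hu(t)+hw(t),\qquad
\mathcal L=\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}.
$$
Let the controlled currents satisfy $|u_i|\le x_i$. Current is most expensive at the middle terminal:
$$
z=\big(\sqrt5\,x_1,\ \sqrt5\,x_2,\ \sqrt5\,x_3,\ 2u_1,\ 5u_2,\ 2u_3\big).
$$
By Theorem 2 and Remark 4, some local droop law minimizes the $\ell_2$ gain among all policies. We verify that such a law is
$$
u=-Kx,\qquad K=\operatorname{diag}(1,\tfrac12,1),\qquad\text{with }\gamma_2=\sqrt{15}.
$$

Put $H=\mathcal L+K$ and $\bar w=(4,5,4)^\top$. Since $H(5,6,5)^\top=\bar w>0$, the closed loop is stable. Its squared gain is the spectral radius of the nonnegative matrix $H^{-1}\operatorname{diag}(9,\frac{45}4,9)H^{-1}$. The positive vector $\bar w$ is an eigenvector with eigenvalue $15$, so the gain is $\sqrt{15}$.

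For the lower bound, take $f=15\bar w$, $\lambda=f/h$ and $y=(5\sqrt5,6\sqrt5,5\sqrt5,10,15,10)^\top$. Every admissible input satisfies
$$
\lambda^\top(Ax+Bu-x)+y^\top|z|\ \ge\ 40(x_1-|u_1|)+40(x_3-|u_3|)\ \ge\ 0 .
$$
This is (17) with $|z|$ in place of $z$. The argument following (17) gives $\gamma_2\ge\|f\|_2/\|y\|_2=\sqrt{15}$.

For a linear cost with positive weights, [1] prescribes $u=-x$. That law has $\ell_2$ gain at least $4$, as the constant input $w=\mathbf 1$ shows. The $H_\infty$ optimal law has the same sparsity, but uses only half of the available gain at the middle terminal.

## IV. CONCLUSIONS

Under the constraint $|u|\le Ex$, static linear feedback gives the best worst-case growth rate in all positive networks over a compact convex uncertainty set exactly when that set is $p$-convex for some $p$. The optimality of sparse linear control found in [1] therefore extends well beyond linear costs. Under the stabilizability and output conditions of Theorem 2, it holds for the $H_\infty$ norm and for each $\ell_p$ gain. Actuator $i$ then needs only the current value of $E_ix$. Memory, communication and preview do not improve the optimum.

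The converse concerns the class of all networks over a given set. An individual network may have a linear optimum without $p$-convexity, and our proof gives no explicit bound on the size of a counterexample. We have also not determined when linear dynamic controllers can close the gap.

## REFERENCES

[1] A. Gurpegui, E. Tegling and A. Rantzer, "Minimax linear optimal control of positive systems," arXiv:2312.04990, 2023.

[2] A. Rantzer, "Explicit solution to Bellman equation for positive systems with linear cost," *Proc. IEEE CDC*, 2022.

[3] A. Gurpegui, M. Jeeninga, E. Tegling and A. Rantzer, "Minimax linear regulator problems for positive systems," preprint, 2024.

[4] D. Ohlin, E. Tegling and A. Rantzer, "Optimal control of linear cost networks," *Eur. J. Control*, vol. 80, 2024.

[5] K. Murthy and D. Padmanabhan, "Optimality of affine policies in distributionally robust constrained linear control," arXiv:2612.05120, 2026.

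[6] D. Hinrichsen and N. K. Son, "Stability radii of positive discrete-time systems under affine parameter perturbations," *Int. J. Robust Nonlinear Control*, vol. 8, 1998.

[7] T. Tanaka and C. Langbort, "The bounded real lemma for internally positive systems and H-infinity structured static state feedback," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[8] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma for positive systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[9] C. Briat, "Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization," *Int. J. Robust Nonlinear Control*, vol. 23, 2013.

[10] M. Colombino and R. S. Smith, "A convex characterization of robust stability for positive and positively dominated linear systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[11] M. Naghnaeian and P. G. Voulgaris, "Performance optimization over positive $l_\infty$ cones," *Automatica*, vol. 80, 2017.

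[12] C. Lidström and A. Rantzer, "Optimal $H_\infty$ state feedback for systems with symmetric and Hurwitz state matrix," *Proc. ACC*, 2016.

[13] V. D. Blondel and Y. Nesterov, "Polynomial-time computation of the joint spectral radius for some sets of nonnegative matrices," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2009.

[14] E. Asarin, J. Cervelle, A. Degorre, C. Dima, F. Horn and V. Kozyakin, "Entropy games and matrix multiplication games," *Proc. STACS*, 2016.

[15] V. Kozyakin, "Minimax theorem for the spectral radius of the product of non-negative matrices," *Linear Multilinear Algebra*, vol. 65, 2017.

[16] D. W. Boyd, "The power method for $\ell^p$ norms," *Linear Algebra Appl.*, vol. 9, 1974.

[17] S. Turgut, "Catalytic transformations for bipartite pure states," *J. Phys. A*, vol. 40, 2007.

[18] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

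## APPENDIX

In Lemmas 3 and 4, $\mathcal D$ is a nonempty compact convex set of matrices with positive entries.

### A. A Test for $p$-Convexity

An *operating point* is a triple $(\lambda,z,\Delta^\circ)$ with $\lambda>0$, $z>0$, $\Delta^\circ\in\mathcal D$ and
$$
\lambda^\top\Delta^\circ z=\max_{\Delta\in\mathcal D}\lambda^\top\Delta z=1 .
$$
Put $w=\Delta^\circ z$ and $y=(\Delta^\circ)^\top\lambda$. The weights $a_j=y_jz_j$ and $b_i=\lambda_iw_i$ form positive probability vectors. The operating point is *regular* if every maximizing $\Delta$ satisfies $\Delta z=w$.

For $\xi\ge0$, write $\|\xi\|_{p,a}=(\sum_ja_j\xi_j^p)^{1/p}$ and $\|\xi\|_{\infty,a}=\max_j\xi_j$. Consider the inequality
$$
\Big\|\frac{\Delta\zeta}{w}\Big\|_{p,b}\le\Big\|\frac\zeta z\Big\|_{p,a}\qquad\text{for all }\Delta\in\mathcal D,\ \zeta\ge0. \tag{18}
$$

**Lemma 3.** *(a) If $\mathcal D$ is $p$-convex, then (18) holds at every operating point. (b) If (18) holds at every regular operating point, then $\mathcal D$ is $p$-convex.*

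*Proof.* (a) Let $p<\infty$. For small $\epsilon\ge0$ put $z_\epsilon=(z^p-\epsilon\zeta^p)^{1/p}$, so that $z=z_\epsilon\oplus_p\epsilon^{1/p}\zeta$. By (5) and the maximality of $\Delta^\circ$,
$$
\varphi(\epsilon):=\lambda^\top\big[(\Delta^\circ z_\epsilon)^p+\epsilon(\Delta\zeta)^p\big]^{1/p}\le1=\varphi(0).
$$
Therefore
$$
0\ge p\,\varphi'(0)=\sum_i\lambda_iw_i^{1-p}(\Delta\zeta)_i^p-\sum_jy_jz_j^{1-p}\zeta_j^p,
$$
which is (18).

For $p=\infty$ it suffices to show that $\zeta\le z$ implies $\Delta\zeta\le w$. By (5), some $\Delta'\in\mathcal D$ satisfies $\Delta'z\ge\max(w,\Delta\zeta)$. Since $\lambda>0$ and $\lambda^\top\Delta'z\le\lambda^\top w$, the claim follows.

(b) By compactness it suffices to verify (5) for $\zeta_1,\zeta_2>0$. Put $z=\zeta_1\oplus_p\zeta_2$ and $\omega=\Delta_1\zeta_1\oplus_p\Delta_2\zeta_2$. The convex function $\psi(\lambda)=\max_\Delta\lambda^\top\Delta z$ is differentiable on a dense set. After scaling, each positive point of differentiability gives a regular operating point.

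At such a point, apply (18) to both pairs $(\Delta_1,\zeta_1)$ and $(\Delta_2,\zeta_2)$. Adding $p$th powers, or taking the maximum if $p=\infty$, gives $\|\omega/w\|_{p,b}\le1$. Hence
$$
\lambda^\top\omega=\|\omega/w\|_{1,b}\le1=\psi(\lambda).
$$
By homogeneity and continuity, $\lambda^\top\omega\le\psi(\lambda)$ for all $\lambda\ge0$. Thus $\omega$ cannot be separated from the closed convex set of vectors dominated by a member of $\mathcal Dz$. It belongs to that set, which is (5). ∎

### B. A Critical Point That Is Not the Worst Case

**Lemma 4.** *Suppose that $\mathcal D$ is $p$-convex for no $p\in[1,\infty]$. Then there are a set of square matrices*
$$
\mathcal G=\{A_0+F_0\Delta C_0:\Delta\in\mathcal D^N\},\qquad A_0,F_0,C_0\ge0,
$$
*members $M^\circ,\hat M\in\mathcal G$, and vectors $\pi,\hat x>0$ with $\mathbf 1^\top\pi=1$, such that:*

*(a) $\mathbf 1^\top M^\circ=\mathbf 1^\top$ and $M^\circ\pi=\pi$;*

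*(b) $\pi$ is the unique maximizer of $\mathbf 1^\top\xi$ over $\xi\in\mathcal G\pi$;*

*(c) $\hat M\hat x>\hat x$.*

*Proof.* By Lemma 3(b), for each $p$ there are a regular operating point and a pair $(\Delta,\zeta)$ violating (18). By continuity we may take $\zeta>0$. Call these data a *test*. The ratio of the two sides of (18) is continuous in $p$ on the compact interval $[1,\infty]$. So there are finitely many tests and a number $\beta>1$ such that, for each $p$, one of these tests has left side greater than $\beta^2$ times its right side.

*Cells.* We assemble $\mathcal G$ from cells. A cell has input ports with weights $a_j>0$ and integer levels $n_j$. It has output ports with weights $b_i>0$ and integer levels $n_i'$. It also has a set $\mathcal C$ of nonnegative matrices, with members $L^\circ,\hat L$, such that

1. $\mathbf 1^\top L^\circ=\mathbf 1^\top$ and $L^\circ a=b$;
2. $b$ is the unique maximizer of $\mathbf 1^\top\xi$ over $\xi\in\mathcal Ca$;
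3. $\hat L\,(a_j\beta^{n_j})_j>(b_i\beta^{n'_i})_i$.

The *balance* of the cell is the Laurent polynomial
$$
\Phi(X)=\sum_ib_iX^{n_i'}-\sum_ja_jX^{n_j}.
$$
By property 1, $\Phi(1)=0$. Multiplying all weights by $c>0$ and adding $k$ to all levels produces a cell with balance $cX^k\Phi(X)$.

Each test gives a cell. Use the weights $a,b$ of its operating point and the set $\mathcal C=\operatorname{diag}(\lambda)\,\mathcal D\operatorname{diag}(y)^{-1}$. Let $L^\circ$ and $\hat L$ correspond to $\Delta^\circ$ and $\Delta$. Choose the levels so that
$$
\frac{\zeta_j}{z_j}<\beta^{n_j}\le\beta\,\frac{\zeta_j}{z_j},\qquad
\frac{(\Delta\zeta)_i}{\beta\,w_i}<\beta^{n_i'}\le\frac{(\Delta\zeta)_i}{w_i}.
$$
Property 1 follows from the definitions, and property 2 is regularity. Property 3 follows from the rounding and from $\Delta>0$.

Let $\Phi_1,\dots,\Phi_S$ be the nonzero balances of these cells, and put $\phi_s=\Phi_s/(X-1)$. Rounding reduces the ratio in (18) by at most the factor $\beta^2$. Consequently, for each $X=\beta^p\in[\beta,\infty)$, some $\phi_s(X)$ is positive. The case $p=\infty$ shows that some $\phi_s$ has a positive highest coefficient. By continuity there is $\beta_0\in(1,\beta)$ such that $\max_s\phi_s(X)>0$ for all $X\ge\beta_0$.

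We add two cells without uncertainty.

- The *merge cell* has $\mathcal C=\{[1\ \ 1]\}$. Its inputs have weights $\beta_0,1$ and levels $0,2$. Its output has weight $1+\beta_0$ and level $1$. Property 3 reduces to $(\beta-1)(\beta-\beta_0)>0$. The balance is $\Phi_0=(X-1)\phi_0$, with $\phi_0=\beta_0-X$.
- The *drop cell* has $\mathcal C=\{1\}$ and unit weights, with input level $1$ and output level $0$. Its balance is $1-X$.

*Assembly.* The polynomial $\phi_0$ is positive on $(0,\beta_0)$ and has a positive lowest coefficient. Proposition 5 below thus applies to $\phi_0,\dots,\phi_S$. It gives Laurent polynomials $m_s$ and $R\ne0$, all with nonnegative coefficients, such that
$$
\sum_{s=0}^Sm_s(X)\Phi_s(X)+R(X)(1-X)=0. \tag{19}
$$
For each monomial of each $m_s$, take a correspondingly scaled and shifted copy of cell $s$. Do the same with $R$ and the drop cell. By (19), at each level $n$ the total input weight equals the total output weight. Call this total $\pi_n$, and scale all weights so that $\sum_n\pi_n=1$.

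Introduce one state for each level with $\pi_n>0$. An input port of level $n$ and weight $a_j$ receives the fraction $a_j/\pi_n$ of state $n$. Each cell independently applies a matrix from its set. The new state $n$ is the sum of all outputs of level $n$. The resulting matrices form a set $\mathcal G$ of the stated type.

Let $M^\circ$ use $L^\circ$ in every cell, and let $\hat M$ use $\hat L$ in every cell. In the state $\pi$, each cell receives its weight vector $a$. Properties 1 and 2 therefore give (a) and (b). With $\hat x_n=\beta^n\pi_n$, property 3 gives (c). ∎

**Proposition 5.** *Let $\phi_0,\dots,\phi_S$ be nonzero real Laurent polynomials with $\max_s\phi_s(X)>0$ for all $X>0$. Suppose that at least one has a positive highest coefficient and at least one has a positive lowest coefficient. Then there are Laurent polynomials $m_s$ with nonnegative coefficients such that $\sum_sm_s\phi_s$ is nonzero and has nonnegative coefficients.*

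*Proof.* After multiplication by a power of $X$, each $\phi_s$ is a polynomial of some degree $d_s$ with nonzero constant term. Let $H_s(X,Y)=Y^{d_s}\phi_s(X/Y)$ and $h_s(t)=H_s(t,1-t)$. The hypotheses say that $\max_sh_s(t)>0$ on the closed interval $[0,1]$. Hence $\sum_s(h_s)_+h_s>0$ there.

Replace $(h_s)_+$ by its Bernstein polynomial of order $k-d_s$. This polynomial equals $U_s(t,1-t)$ for a form $U_s$ of degree $k-d_s$ with nonnegative coefficients. By uniform convergence, for large $k$ the form $\sum_sU_sH_s$ is positive on $\{X,Y\ge0,\ X+Y=1\}$.

Pólya's theorem [18, Theorem 56] states that a form positive on this set has positive coefficients after multiplication by a sufficiently high power $(X+Y)^l$. Setting $Y=1$ and $m_s=(X+1)^lU_s(X,1)$ completes the proof. ∎
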